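\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\title{Optimal Data Placement With Constant Blow-Up:\\ A Dichotomy for Network Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Angel, Bampis, Pollatos and Zissimopoulos showed that with a constant number of clients, data placement can be solved at optimal cost on every network, if caches may overflow by $\varepsilon l_{max}$, where $l_{max}$ is the largest object length. We ask on which topologies a blow-up of $O(l_{max})$ still buys optimal cost in polynomial time when the number of clients is arbitrary. Assuming P$\neq$NP, we answer this for every class of networks, metric or not, that is closed under deleting and duplicating clients. As in their model, installation costs may depend on both the client and the object. The answer is governed by the largest size $\tau$ of a set of clients with a connected Delaunay graph. If $\tau$ is bounded, a blow-up of $2^{2^{O(\tau\log\tau)}}l_{max}$ suffices. If it is not, every constant blow-up is NP-hard to achieve, even for unit lengths. Some asymmetric topologies require $2^{2^{\Omega(\sqrt\tau)}}l_{max}$. For ultrametrics we obtain optimal cost with blow-up $l_{max}$, and for hierarchies of fixed fan-out $k$ the best possible blow-up is $\Theta(\sqrt k)\,l_{max}$.
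\end{abstract}

\section{Introduction}
An operator of cooperating caches can usually afford to hold back a little spare storage in each of them. If room for a few extra objects per cache made the best replication scheme easy to compute, this would be a small price, provided that ``a few'' does not grow with the network.

The \emph{data placement} problem (DP)~\cite{BRS} makes this precise. Clients with limited caches request objects, and replicas must be placed so that the sum of access and installation costs is smallest. Angel et al.~\cite{ABPZ} reach the optimal cost with an additive \emph{blow-up} of $\varepsilon l_{max}$ per cache. They allow arbitrary distances and restrict the number $M$ of clients to a constant. We study the opposite trade: \emph{if $M$ is unrestricted, what must be assumed about the distances for a blow-up of $O(l_{max})$ to give optimal cost in polynomial time?}

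\vspace{8pt}
\noindent\textbf{Our contributions.}
Given a set $X$ of clients, join two of them if some ball of the network contains these two and no other member of $X$. This is the Delaunay graph of $X$. The \emph{Delaunay number} $\tau$ of the network is the largest size of a set whose Delaunay graph is connected. A \emph{topology} is a class of networks closed under deleting and duplicating clients. Our main result (Theorem~\ref{thm:main}) is that, unless P${}={}$NP, a topology admits optimal cost with blow-up $O(l_{max})$ in polynomial time if and only if $\tau$ is bounded on it.

The proof goes through a second parameter, the \emph{exchange number} $\kappa$. It counts how many new replicas a single object may need when its optimal configuration switches. We prove the following (see also Table~\ref{tab}).
\begin{itemize}
\item For fixed $\kappa$, optimal cost with blow-up $\kappa\,l_{max}$ is attainable in polynomial time.
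\item On \emph{every} topology containing a network of exchange number $\kappa\ge6$, a blow-up of $\alpha\sqrt\kappa\,l_{max}$ is NP-hard, for an absolute constant $\alpha>0$.
\item We always have $\tau/2\le\kappa\le 2^{2^{O(\tau\log\tau)}}$, and some asymmetric networks have $\kappa\ge2^{2^{\Omega(\sqrt\tau)}}$. The upper bound is the main step. It rests on a new extremal result: a large set system with a unique proper 2-coloring has a large tree among its traces.
\item For hierarchies of fixed fan-out $k$, the best possible blow-up is $\Theta(\sqrt k)\,l_{max}$ unless P${}={}$NP. For ultrametrics, $l_{max}$ suffices.
\end{itemize}
The algorithms accept arbitrary lengths. The hardness results need only unit lengths, but they use co-located clients and installation costs that depend on both the client and the object.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l||l|l|}
\hline
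 & \textbf{Known results} & \textbf{In this paper (arbitrary $M$)}\\
\hline
fixed $M$ & blow-up $\varepsilon l_{max}$ \cite{ABPZ} & -- \\
\hline
ultrametrics & exact for unit lengths \cite{KPR} & blow-up $l_{max}$, any lengths\\
\hline
$k$-hierarchies, fixed $k$ & -- & best blow-up is $\Theta(\sqrt k)\,l_{max}$\\
\hline
any topology, $\tau$ bounded & -- & blow-up $O(l_{max})$\\
\hline
any topology, $\tau$ unbounded & -- & no blow-up $O(l_{max})$ suffices\\
\hline
\end{tabular}
\vspace{4pt}
\caption{\label{tab}Reaching optimal cost in polynomial time. Lower bounds assume P$\neq$NP. The last row includes lines and stars.}
\end{table}

\vspace{8pt}
\noindent\textbf{Related work.}
On general metrics, Baev, Rajaraman and Swamy~\cite{BRS} give a 10-approximation, with blow-up $l_{max}$ if lengths are non-uniform. For unit lengths the factor was lowered to 8 in~\cite{Swamy} and to $1+2e$ in~\cite{Etesami}. Optimal cost has been obtained in two settings. One is unit lengths on ultrametrics, where DP reduces to a flow problem~\cite{Leff,KPR}. The other is few caches. Besides~\cite{ABPZ}, it includes a fixed-parameter algorithm for a related caching problem~\cite{PS} and additive schemes for integer programs with few linking constraints~\cite{Brinkop}. Both settings have bounded Delaunay number.

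The closest work to our rounding step is by Nguyen and Vohra~\cite{NV}. They bound the excess demand in markets for indivisible goods by a parameter that limits the edges of demand polytopes (see also~\cite{BK}). The exchange number is a one-sided form of their parameter. Section~\ref{sec:alg} is a weighted, algorithmic form of their bound, using iterative rounding in the tradition of~\cite{BF,ST,KLS}. What is new here is that this condition is also necessary, and the determination of the networks that satisfy it. Our reduction borrows the Hadamard amplification of Charikar, Newman and Nikolov~\cite{CNN}. Delaunay graphs of set systems are known from conflict-free coloring~\cite{ELRS}. Our doubly exponential bounds have analogues for induced paths in sparse graphs~\cite{NO,DR}.

Section~\ref{sec:def} fixes the model and the two parameters. Sections~\ref{sec:alg} and~\ref{sec:hard} contain the algorithm and the hardness result. Section~\ref{sec:del} relates the parameters and derives the dichotomy, and Section~\ref{sec:hier} treats hierarchies.

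\section{Problem definition}\label{sec:def}
We use the model of~\cite{ABPZ}, with all data rational and non-negative. A \emph{network} is a matrix $D=(d_{ij})$ on a set $\mathcal M$ of $M$ clients, with $d_{jj}=0$. The entry $d_{ij}$ is the distance at which $j$ reads from $i$. Neither symmetry nor the triangle inequality is required. Client $j$ has capacity $C_j$. Each of the $N$ objects $o$ has a length $l_o>0$, demands $w_{jo}$ and installation costs $f_j^o$.

A \emph{configuration} is a non-empty set $c\subseteq\mathcal M$. We write $\delta_c$ for its incidence vector and $d_j(c)=\min_{i\in c}d_{ij}$. Storing $o$ on $c$ costs
\[
cost_{oc}=\sum_j w_{jo}\,l_o\,d_j(c)+\sum_{j\in c}f_j^o .
\]
A \emph{placement} gives every object a configuration. The \emph{load} of a client is the total length it stores. A placement has \emph{blow-up} $b$ if the load of every $j$ is at most $C_j+b$, and it is \emph{feasible} if it has blow-up $0$. Let $OPT$ be the least cost of a feasible placement. An algorithm \emph{solves DP optimally with blow-up $b$} if, whenever a feasible placement exists, it returns a placement with blow-up $b$ and cost at most $OPT$. The following program has value at most $OPT$:
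\begin{equation}
\min\Big\{\sum_{o,c}cost_{oc}\,x_{oc}\ :\ \sum_o\sum_{c\ni j}l_o x_{oc}\le C_j\ \ \forall j,\ \ \sum_c x_{oc}=1\ \ \forall o,\ \ x\ge0\Big\}.\tag{LP}
\end{equation}

A network $D'$ is \emph{derived} from $D$ if $d'_{ij}=d_{\pi(i)\pi(j)}$ for some map $\pi$ from the clients of $D'$ to those of $D$. In other words, clients are deleted or duplicated. A \emph{topology} is a class of networks closed under derivation. Metrics, ultrametrics, tree metrics and line metrics are topologies, once clients may share a location.

A \emph{ball} with center $j\in\mathcal M$ is a set $\{i:d_{ij}\le r\}$ with $r\ge0$.

\begin{definition}
Let $\mathcal H$ be a set system and $X$ a set of its points. The \emph{Delaunay graph} of $X$ has an edge $\{u,v\}$ whenever $e\cap X=\{u,v\}$ for some $e\in\mathcal H$. The \emph{Delaunay number} $\tau(\mathcal H)$ is the largest size of a set with a connected Delaunay graph. For a network, $\tau(D)$ is the Delaunay number of its system of balls.
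\end{definition}

In an ultrametric any two balls are nested or disjoint, so $\tau\le2$. If each client is at distance 2 from one partner and at distance 1 from all others, then $\tau\le3$. A star with unit edges has $\tau=M$. For the points $1,\dots,M$ on a line, the odd points show that $\tau\ge M/2$. Two copies of one client lie in the same balls, so if $X$ contains both, they have no other neighbors. Hence $\tau(D')\le\max\{\tau(D),2\}$ whenever $D'$ is derived from $D$.

A \emph{cost function} on $D$ is a function $F(c)=\sum_jw_jd_j(c)+\sum_{j\in c}f_j$ on configurations, with rational $w,f\ge0$. Positive rational combinations of cost functions are cost functions. So minimizing several of them lexicographically amounts to minimizing a single one.

\begin{definition}
Distinct configurations $S,T$ form a \emph{rigid pair} if they are exactly the minimizers of some cost function. The \emph{exchange number} $\kappa(D)$ is the maximum of $|T\setminus S|$ over all rigid pairs $(S,T)$, and is $1$ if $M=1$.
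\end{definition}

By symmetry, $|S\setminus T|\le\kappa(D)$ as well. We write $[P]$ for the indicator of a statement $P$.

\section{Small exchange number}\label{sec:alg}
Throughout this section $k$ is a constant and $\kappa(D)\le k$.

\subsection{A single object}
\begin{lemma}\label{lem:single}
Every cost function $F$ on $D$ can be minimized in polynomial time.
\end{lemma}
\begin{proof}
Number the clients $1,\dots,M$. Scale $F$ to be integer valued and add $2^{-i}$ to each $f_i$. All configurations now have different values, and the new minimizer is also an old one. Let $S_i$ be the best configuration inside $\{1,\dots,i\}$, so that $S_1=\{1\}$.

Suppose $S_{i+1}\ne S_i$, so that $i+1\in S_{i+1}$. Raise $f_{i+1}$ by $F(S_i)-F(S_{i+1})$ and make $f_j$ very large for $j>i+1$. The minimizers of the resulting cost function are exactly $S_i$ and $S_{i+1}$. Hence $S_{i+1}$ arises from $S_i$ by at most $k$ insertions and $k$ deletions, and it is found by trying at most $(M+1)^{2k}$ candidates. We return $S_M$.\qed
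\end{proof}

\subsection{Many objects}
Scale the costs so that every $cost_{oc}$ is an integer, and add $1/(2NM)$ to every installation cost. This raises the cost of a placement by at most $1/2$. A placement that matches the new optimum therefore matches the old one, and we may assume that all $f_j^o$ are positive.

The dual of (LP) maximizes $\sum_og_o-\sum_j\lambda_jC_j$ subject to $\lambda\ge0$ and
\[
g_o\le G_o(c):=cost_{oc}+l_o\,\lambda\cdot\delta_c\qquad\text{for all }o,c .
\]
Each $G_o$ is a cost function, so Lemma~\ref{lem:single} is a separation oracle. The ellipsoid method~\cite{GLS} gives an optimal dual solution $(g,\lambda)$, with $g_o=\min_cG_o(c)$, and an optimal primal solution $x$ of polynomial support. Let
\[
Q_o=\operatorname{conv}\{\delta_c: G_o(c)=g_o\}.
\]
For a rational vector $a$ and a small enough $\eta>0$ of polynomial size, $G_o(c)+\eta\,a\cdot\delta_c$ is still a cost function, because installation costs are positive. Its minimizers are the vertices of $Q_o$ that minimize $a$. So we can optimize over $Q_o$ in polynomial time. Moreover, taking $a$ to expose an edge shows that \emph{the endpoints of every edge of $Q_o$ form a rigid pair}.

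For $J\subseteq\mathcal M$, let $\mathrm{LP}_J$ minimize $\Phi(y)=\sum_o(g_o-l_o\,\lambda\cdot y_o)$ over $y\in\prod_oQ_o$, subject to $\sum_ol_oy_{oj}\le C_j$ for $j\in J$. Coordinates frozen by Algorithm~\ref{alg} must keep their values. An optimal vertex of $\mathrm{LP}_J$ can be found in polynomial time, by the equivalence of separation and optimization~\cite{GLS}.

\begin{algorithm}[t]
solve (LP) and its dual, and set $J\gets\mathcal M$\;
$y\gets$ an optimal vertex of $\mathrm{LP}_J$\;
\While{$J\neq\emptyset$}{
freeze all coordinates $y_{oj}\in\{0,1\}$\;
remove from $J$ a client $j$ with $\sum_{o:\,0<y_{oj}<1}(1-y_{oj})\le k$\;
$y\gets$ an optimal vertex of $\mathrm{LP}_J$\;}
give each object $o$ the configuration with incidence vector $y_o$\;
\caption{DP-EX$(k)$}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:drop}
In every iteration of Algorithm~\ref{alg}, some client can be removed from $J$.
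\end{lemma}
\begin{proof}
Let $E_o$ be the face of $Q_o$ that has $y_o$ in its relative interior. Coordinate $j$ is constant on $E_o$ if and only if $y_{oj}\in\{0,1\}$. Let $I_o$ be the set of the other coordinates. We have $\sum_o\dim E_o\le|J|$. Otherwise we could move $y$ both ways along a line in $\prod_oE_o$ without changing the loads in $J$, and $y$ would not be a vertex.

At any vertex $\delta_c$ of $E_o$ there are $\dim E_o$ edges whose directions span the directions of $E_o$. Every $j\in I_o\setminus c$ is inserted along one of them, and each of them inserts at most $k$ clients. Hence $|I_o\setminus c|\le k\dim E_o$. By convexity, $\sum_{j\in I_o}(1-y_{oj})\le k\dim E_o$. Summing over the objects gives at most $k|J|$, and the lemma follows by averaging over $J$.\qed
\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $k$, DP with arbitrary lengths on networks with $\kappa(D)\le k$ can be solved optimally in polynomial time with blow-up $k\,l_{max}$.
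\end{theorem}
\begin{proof}
By complementary slackness, the point $y_o=\sum_cx_{oc}\delta_c$ is feasible for $\mathrm{LP}_{\mathcal M}$, and its value $\Phi(y)$ is that of (LP). Each iterate stays feasible in the next iteration, so $\Phi(y)\le OPT$ throughout. When $J=\emptyset$ the feasible region is a face of $\prod_oQ_o$. Then each $y_o$ is a vertex of $Q_o$, and $\Phi(y)$ is the cost of the output.

When $j$ leaves $J$, its load is at most $C_j$ and its integral coordinates are frozen. The load can later grow by at most $\sum_{o:\,0<y_{oj}<1}l_o(1-y_{oj})\le k\,l_{max}$.\qed
\end{proof}

\section{Large exchange number}\label{sec:hard}
A single large rigid pair makes the problem hard, whatever the rest of the network looks like. We use Petrank's theorem on three-dimensional matching~\cite{Petrank}. An instance has three parts of $n$ elements each, and a family of triples with one element in each part. There are constants $\Delta$ and $\gamma>0$ such that, even if each element lies in at most $\Delta$ triples, it is NP-hard to distinguish instances with $n$ disjoint triples from instances with no more than $(1-\gamma)n$ disjoint triples. Put $\alpha=\gamma/(21\Delta)$.

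\begin{theorem}\label{thm:hard}
Fix any network $D$ with $\kappa=\kappa(D)\ge6$. On networks derived from $D$, with unit lengths, it is NP-hard to solve DP optimally with blow-up $\alpha\sqrt\kappa$.
\end{theorem}
\begin{proof}
Let $(S,T)$ be a rigid pair with $|T\setminus S|=\kappa$, and let $F$, with coefficients $w,f$, be its cost function. Scale $F$ so that $S$ and $T$ have value $F_0$ and all other configurations have value at least $F_0+1$. Fix $t\in T\setminus S$. Since $S\cup\{t\}$ is neither $S$ nor $T$, we have $f_t\ge1$.

Let $h$ be the largest power of two with $6h\le\kappa$. Let $H$ be an $h\times h$ Hadamard matrix, with entries $\pm1$ and $H^{\top}H=hI$. Give $6h$ clients of $T\setminus S$ the names $(p,i,s)$, where $p\in\{1,2,3\}$, $1\le i\le h$ and $s=\pm1$.

Take a matching instance with $N$ triples. By using $h$ disjoint copies we may assume that $h$ divides $n$. Split each part into groups of $h$ elements, and index the columns of $H$ by the elements of each group. The new network contains the clients of $D$, each with capacity $N$. For every group $g$ of part $p$ and all $i,s$, it also contains a copy $(g,i,s)$ of the client $(p,i,s)$. This copy \emph{watches} the elements $e\in g$ with $H_{ie}=s$, and its capacity is their number.

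Each triple is an object $o$. Put $\sigma_o(p,i,s)=(g,i,s)$ if the $p$-th element of $o$ lies in $g$ and is watched by $(g,i,s)$. For all other clients $j$ of $D$ put $\sigma_o(j)=j$. Let $\eta=1/(2N)$. Each original client $j$ has demand $w_j$ for $o$, and the copies have no demand. The installation cost of $o$ is $f_j-\eta[j=t]$ at $\sigma_o(j)$, and $F_0+1$ outside the image of $\sigma_o$.

Now $\sigma_o(S)=S$ costs $F_0$, the configuration $\sigma_o(T)$ costs $F_0-\eta$, and all others cost at least $F_0+1-\eta$. Call $o$ \emph{chosen} if it is placed on $\sigma_o(T)$. Placing every object on $S$ is feasible. If there are $n$ disjoint triples, then choosing them and leaving the rest on $S$ is feasible too, so $OPT\le NF_0-n\eta$.

Conversely, consider a placement with blow-up $b$ and cost at most $NF_0-n\eta$. It uses only the configurations $S$ and $\sigma_o(T)$, since otherwise it costs at least $NF_0+1/2$. Thus at least $n$ triples are chosen. Let $r_e+1$ be the number of chosen triples containing $e$, so that $\sum_er_e\ge0$. Let $r_g$ be the restriction of $r$ to a group $g$, and let $z_g\le h$ be its number of non-zero entries. The load of $(g,i,s)$ minus its capacity is $\frac12(\mathbf 1\cdot r_g+s(Hr_g)_i)$. Since $\|Hr_g\|_\infty\ge\|r_g\|_2\ge\sqrt{z_g}$, we get
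\[
2b\ \ge\ \mathbf 1\cdot r_g+z_g/\sqrt h .
\]
Summing over the $3n/h$ groups gives $\sum_gz_g\le6bn/\sqrt h$.

Discard every chosen triple that contains an element with $r_e>0$. At least $n-6\Delta bn/\sqrt h$ disjoint triples remain. As $h>\kappa/12$, this exceeds $(1-\gamma)n$ for $b=\alpha\sqrt\kappa$. So the cost of the returned placement distinguishes the two cases.\qed
\end{proof}

\section{The Delaunay number}\label{sec:del}
The exchange number is defined through all possible demands and costs. We now bound it on both sides in terms of the balls alone.

\begin{lemma}\label{lem:lower}
Every network satisfies $\kappa(D)\ge\tau(D)/2$.
\end{lemma}
\begin{proof}
Let $X$ have a connected Delaunay graph, with $|X|=\tau(D)\ge2$. Take a spanning tree, with color classes $S$ and $T$. For a tree edge $e=\{u,v\}$, let $j$ be the center of a ball that defines it, and say $d_{uj}\le d_{vj}$. Put $F_e(c)=d_j(c)+(d_{vj}-d_{uj})[u\in c]$. For $c\subseteq X$, this equals $d_{vj}$ if $c$ meets $e$, and is larger otherwise.

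Minimize first $|c\setminus X|$, then $\sum_eF_e(c)$, and then $\sum_e|c\cap e|$. All three are cost functions. The minimizers are the subsets of $X$ containing exactly one end of each tree edge, namely $S$ and $T$. One of them has at least $|X|/2$ clients.\qed
\end{proof}

\subsection{Uniquely colorable set systems}
A red--blue coloring of the points of a set system is \emph{proper} if every set contains both colors. For configurations $S,T$ with symmetric difference $W$, let $\mathcal H_{S,T}$ be the system on $W$ of all sets $B\cap W$, where $B$ is a ball that meets $S$ and $T$ but not $S\cap T$. It is properly colored by $(S\setminus T,\,T\setminus S)$, and $\tau(\mathcal H_{S,T})\le\tau(D)$.

\begin{lemma}\label{lem:exch}
Let $(R,R')$ be a proper coloring of $\mathcal H_{S,T}$. Then $S'=(S\cap T)\cup R$ and $T'=(S\cap T)\cup R'$ are configurations, and $F(S')+F(T')\le F(S)+F(T)$ for every cost function $F$. In particular, if $(S,T)$ is rigid, then $\mathcal H_{S,T}$ has only one proper coloring up to exchanging the colors.
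\end{lemma}
\begin{proof}
Every ball that meets both $S$ and $T$ meets both $S'$ and $T'$. Apply this to the ball with center $j$ and radius $\max\{d_j(S),d_j(T)\}$. It shows that $S'$ and $T'$ are non-empty and that $\max\{d_j(S'),d_j(T')\}\le\max\{d_j(S),d_j(T)\}$. The two corresponding minima both equal $d_j(S\cup T)$. The installation costs agree, because $\delta_{S'}+\delta_{T'}=\delta_S+\delta_T$. This proves the inequality. If $S,T$ are the only minimizers of $F$, it forces $\{S',T'\}=\{S,T\}$.\qed
\end{proof}

We need two known tools. The first is a theorem of F\"uredi and Tuza~\cite{FT}: among more than $\binom{m+t-1}{t-1}$ distinct sets of size at most $m$, there are $t$ sets that each have an element lying in none of the other $t-1$. The second is the local lemma~\cite{AS}. Suppose that finitely many events $A_\theta$ are determined by independent variables, and that there are $x_\theta\in(0,1)$ with $\Pr[A_\theta]\le x_\theta\prod_{\theta'}(1-x_{\theta'})$, where the product is over the other events sharing a variable with $A_\theta$. Then with positive probability no event occurs.

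\begin{theorem}\label{thm:unique}
Let $\mathcal H$ be a set system on a finite set $W$ that has exactly one proper coloring up to exchanging the colors. If $\tau(\mathcal H)\le t$ for an integer $t\ge2$, then $|W|\le2^{3t^{2t}}$.
\end{theorem}
\begin{proof}
Fix the proper coloring, and put $L=t^t$ and $q=20L^2$. We maintain a partition of $W$ into \emph{blocks}, starting from singletons. A set $e\in\mathcal H$ is \emph{open} if no block contains both a red and a blue point of $e$. As long as some open set meets at most $q$ blocks, we \emph{use} it, which means that we merge these blocks. We also record its \emph{core}, consisting of one point of the set from each of the merged blocks. A used set is no longer open, so the process ends. By induction, every block is connected by the cores inside it. We show that blocks stay small, and then that only one block is left.

\smallskip\noindent\emph{Step 1: every point lies in at most $t-1$ used sets.}
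Let $v$ be, say, red. Let $e_1,\dots,e_p$ be the used sets containing $v$, in order of use, and pick a blue point $x_a\in e_a$ for each $a$. Let $a<b$. Just before $e_b$ is used, the block of $v$ contains all of $e_a$. It contains no blue point of $e_b$, since $e_b$ is open and contains $v$. Hence $x_a\notin e_b$ and $x_b\notin e_a$. So the Delaunay graph of $\{v,x_1,\dots,x_p\}$ contains a spanning star, and $p+1\le t$.

\smallskip\noindent\emph{Step 2: every block has at most $(tq)^L$ points.}
Suppose that a block $V_0$ is larger. We adapt the path argument of Gy\'arf\'as~\cite{Gyarfas}. Let $\mathcal E_0$ consist of the used sets inside $V_0$, and pick $v_0\in V_0$. Assume that for some $i<L$ we have $V_i$, $\mathcal E_i$ and $v_i\in V_i$ such that
\begin{itemize}
\item $|V_i|>(tq)^{L-i}$,
\item the cores of the sets in $\mathcal E_i$ lie in $V_i$ and connect it, and
\item no set in $\mathcal E_i$ contains any of $v_0,\dots,v_{i-1}$.
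\end{itemize}
Delete from $\mathcal E_i$ all sets containing $v_i$. The remaining cores split $V_i$ into components, each of which contains a point of a deleted core. By Step~1 there are fewer than $tq$ components. Let $V_{i+1}$ be a largest one. It has more than $(tq)^{L-i-1}\ge1$ points, so it is not the component $\{v_i\}$. Let $\mathcal E_{i+1}$ consist of the remaining sets whose cores lie in $V_{i+1}$. Pick $v_{i+1}\in V_{i+1}$ in the core of a deleted set $e_{i+1}$.

This yields distinct points $v_0,\dots,v_L$ and distinct used sets $e_1,\dots,e_L$. The set $e_i$ contains $v_{i-1}$ and $v_i$, and no $v_a$ with $a<i-1$. Form a digraph on $\{0,\dots,L\}$ with an arc from $a$ to $i-1$ whenever $a\ge i$ and $v_a\in e_i$. All indices are reachable from $L$, and out-degrees are at most $t-1$ by Step~1. At most $t^{t-1}<L+1$ indices are within $t-1$ steps of $L$. Hence there is a shortest path $a_0>a_1>\dots>a_t$ with $t$ arcs.

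For $1\le b\le t$, the set $e_{a_b+1}$ contains $v_{a_{b-1}}$ and $v_{a_b}$. It contains no later point of this path, as their indices are below $a_b$. It contains no earlier point, as that would give a shortcut. So $\{v_{a_0},\dots,v_{a_t}\}$ has a connected Delaunay graph, a contradiction.

Since $tq\le20L^3\le2^{3L}$ for $L\ge4$, every block has at most $2^{3L^2}$ points.

\smallskip\noindent\emph{Step 3: at the end there is only one block.}
Suppose not. To \emph{flip} a block is to exchange the colors inside it. Flip one block, leave a second one unchanged, and flip each of the others independently with probability $1/2$. The result is neither the original coloring nor its reverse. We show that it can be proper.

A set that is not open keeps both colors. Call the red part and the blue part of a block its \emph{halves}. The \emph{type} of an open set is the collection of halves that it meets. A type $\theta$ contains at most one half of each block, and $|\theta|>q$ because the process has ended. The event $A_\theta$ that an open set of type $\theta$ becomes monochromatic depends only on $\theta$. It occurs for two flip patterns of the $|\theta|$ blocks involved, at most two of which are fixed. As $|\theta|\ge18$,
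\[
\Pr[A_\theta]\le8\cdot2^{-|\theta|}\le(9/16)^{|\theta|}.
\]

Consider the types of the open sets containing a given point $v$. Suppose that $t$ of these types each had a half lying in none of the others. For each of them, pick a set of that type containing $v$, and a point of this set in that half. Together with $v$, these points would form a Delaunay star on $t+1$ points. So by the F\"uredi--Tuza theorem, at most $\binom{m+t-1}{t-1}$ of these types have size $m$.

Put $x_\theta=(3/4)^{|\theta|}$. We use $\sum_{m\ge0}\binom{m+t-1}{t-1}(7/8)^m=8^t$ and $(6/7)^5<1/2$. For any block, the sum of $x_\theta$ over the types involving it is at most
\[
2^{3L^2}\sum_{m>q}\binom{m+t-1}{t-1}\Big(\frac34\Big)^m\le2^{3L^2}\Big(\frac67\Big)^q8^t\le2^{3t-L^2}\le\frac14 .
\]
Hence the product of $1-x_{\theta'}$ over the types sharing a block with $\theta$ is at least $(3/4)^{|\theta|}$. The local lemma now gives a second proper coloring, a contradiction. Thus $W$ is a single block, and Step~2 bounds its size.\qed
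\end{proof}

\noindent We can now answer the question of the introduction.

\begin{theorem}\label{thm:main}
Let $\mathcal T$ be a topology.
\begin{enumerate}
\item If $\tau(D)\le t$ for all $D\in\mathcal T$, where $t\ge2$ is an integer, then DP on $\mathcal T$ with arbitrary lengths can be solved optimally in polynomial time with blow-up $2^{3t^{2t}}l_{max}$.
\item If $\tau$ is unbounded on $\mathcal T$, then for every constant $\beta\ge0$ it is NP-hard to solve DP on $\mathcal T$ optimally with blow-up $\beta\,l_{max}$, even for unit lengths.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case Lemma~\ref{lem:exch} and Theorem~\ref{thm:unique} give $\kappa(D)\le2^{3t^{2t}}$ on $\mathcal T$, and Theorem~\ref{thm:alg} applies. In the second case Lemma~\ref{lem:lower} gives $D\in\mathcal T$ with $\kappa(D)\ge\max\{6,(\beta/\alpha)^2\}$. All networks derived from $D$ are in $\mathcal T$, and Theorem~\ref{thm:hard} applies.\qed
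\end{proof}

\subsection{Two exponentials are necessary}
\begin{proposition}\label{prop:example}
For every $r\ge1$ there is an asymmetric network with distances in $\{0,1,2\}$ and $M=4(2^{2^r}-1)$ clients, such that $\kappa\ge M/2$ and $\tau\le(2r+2)(3r+4)$.
\end{proposition}
\begin{proof}
Take the complete binary tree with depths $0,\dots,2^r-1$. Let $\rho(h)$ be the largest power of two dividing $h$. For a node $\nu$ of depth $h\ge1$, let $X_\nu$ consist of $\nu$ and its descendants of depth less than $h+\rho(h)$, and let $\bar\nu$ be the sibling of $\nu$. If $h<h'<h+\rho(h)$, then $\rho(h')<\rho(h)$ and $h'+\rho(h')\le h+\rho(h)$. Hence each node lies in at most $r$ of the sets $X_\nu$, and
\begin{equation}\label{eq:nest}
\text{if $\nu\in X_{\nu'}$ and $\nu\ne\nu'$, then $X_{\nu'}$ contains $X_\nu\cup X_{\bar\nu}$ and the parent of $\nu$.}
\end{equation}
So the sets $X_\nu$ and $X_\nu\cup X_{\bar\nu}$ form a laminar family $\mathcal L$: any two are nested or disjoint.

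Each node $\lambda$ has red clients $a_\lambda,b_\lambda$, blue clients $u_\lambda^0,u_\lambda^1$, and three sets
\[
\{u^0_\lambda,b_\lambda\},\qquad\{b_\lambda,u^1_\lambda\},\qquad\{a_\lambda,u^0_\lambda,u^1_\lambda\},
\]
\emph{owned} by $b_\lambda$, $u_\lambda^1$ and $u_\lambda^0$ respectively. If $\nu$ is child number $i\in\{0,1\}$ of $\lambda$, then $a_\nu$ owns the set $e_\nu=\{u^i_\lambda\}\cup\{a_\mu:\mu\in X_\nu\}$. A client reads at distance 1 from the other members of the set it owns, if any, and at distance 2 from all remaining clients. The balls are these sets, the singletons and $\mathcal M$.

\smallskip\noindent\emph{The exchange number.}
Order the sets by visiting the nodes bottom-up. At each node, list its three sets as displayed, and then the sets $e_\nu$ of its children. Start from singleton blocks and merge along the sets in this order. Each set $e$ merges exactly two blocks, one containing its red clients and the other its blue clients. Let $j$ be the owner of $e$, pick a red $x\in e$ and a blue $y\in e$, and put
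\[
F_e(c)=[x\in c]+[y\in c]+2\big(d_j(c)+[j\in c]\big).
\]
Here $d_j(c)+[j\in c]$ is 1 if $c$ meets $e$, and 2 otherwise. Call $c$ \emph{aligned} if it meets every current block in exactly its red part or exactly its blue part. Initially every configuration is aligned. For aligned $c$, the value $F_e(c)$ is 3 if $c$ takes the same color in the two blocks merged by $e$, and 4 otherwise. So minimizing the functions $F_e$ in order leaves exactly the set of all red clients and the set of all blue clients. Thus $\kappa\ge M/2$.

\smallskip\noindent\emph{The Delaunay number.}
Let $Z$ have a connected Delaunay graph, with $|Z|>3$. Call a node $\mu$ \emph{marked} if $a_\mu\in Z$. Deleting the clients $a_\mu$ splits the graph into \emph{pieces}, each inside some $\{b_\lambda,u_\lambda^0,u_\lambda^1\}$. Each $a_\mu$ has at most $r+1$ neighbors. So $|Z|$ is at most $3r+4$ times the number of marked nodes.

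\emph{Link} two marked nodes if their clients are adjacent, or adjacent to a common piece. The links connect the marked nodes, and each is of one of three kinds.
\begin{enumerate}
\item[(a)] It joins $\lambda$ and $\mu$, where $Z\cap\{u_\lambda^0,u_\lambda^1\}=\{u_\lambda^i\}$ and $\mu$ is the only marked node of $X_\nu$, for child $\nu$ number $i$ of $\lambda$. We say that $\lambda$ is \emph{above} $\mu$ via $\nu$.
\item[(b)] It joins the only two marked nodes of $X_\nu\cup X_{\bar\nu}$, where the parent $\lambda$ of $\nu$ has $u_\lambda^0,u_\lambda^1\in Z$.
\item[(c)] It joins the only two marked nodes of some $X_\nu$.
\end{enumerate}
A node is above at most one node, by definition. It is also below at most one: if $\mu$ were below two nodes, via $\nu$ and via a higher $\nu'$, then by (\ref{eq:nest}) the set $X_{\nu'}$ would contain both $\mu$ and the marked parent of $\nu$. So links of kind (a) form disjoint downward paths, possibly single nodes.

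Let consecutive links of such a path be via $\nu$ and then $\nu'$. The parent of $\nu'$ lies in $X_\nu$. The node $\nu'$ does not, since otherwise $X_\nu$ would have a second marked node. So if $\nu$ has depth $h$, then $\nu'$ has depth $h+\rho(h)$, and $\rho$ at least doubles. Hence a path has at most $r+1$ nodes.

The remaining links are two-element traces of the laminar family $\mathcal L$, so they are pairwise disjoint. They join only top nodes of paths. Indeed, let $\lambda$ be above $\mu$ via $\nu$, and let $Y\in\mathcal L$ define a link of kind (b) or (c) at $\mu$. Then $Y$ strictly contains $X_\nu$. It is not $X_\nu\cup X_{\bar\nu}$, because only one of $u_\lambda^0,u_\lambda^1$ is in $Z$. By (\ref{eq:nest}) it contains $\lambda$, so this link is $\{\lambda,\mu\}$ itself. By connectivity there are at most two paths, and so at most $2r+2$ marked nodes.\qed
\end{proof}

The networks derived from this one form a topology with $\tau=O(r^2)$. By Theorem~\ref{thm:hard}, the factor in the first part of Theorem~\ref{thm:main} must therefore be at least $2^{2^{\Omega(\sqrt t)}}$, unless P${}={}$NP.

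\section{Hierarchical networks}\label{sec:hier}
Let $k\ge2$. A \emph{$k$-hierarchy} is a network given together with a rooted tree whose leaves are the clients. Every node has at most $k$ children, and every ball is a union of some children of one node. Here we identify a node with its set of leaves. Ultrametrics are 2-hierarchies, and networks with at most $k$ distinct locations are $k$-hierarchies. More generally, we may split a network recursively into at most $k$ clusters, with one distance for each ordered pair of sibling clusters. This gives a $k$-hierarchy, provided that no client is farther from a member of one of its clusters than from a non-member. Networks derived from $k$-hierarchies are $k$-hierarchies, since the copies of a client can be arranged in a binary subtree.

\begin{lemma}\label{lem:blocks}
Given configurations $S,T$ in a $k$-hierarchy, we can find in polynomial time a coloring of their symmetric difference $W$, and a partition of $W$ into blocks of size at most $k$, such that flipping any collection of blocks gives a proper coloring of $\mathcal H_{S,T}$.
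\end{lemma}
\begin{proof}
This is trivial if $|W|\le1$. Otherwise start from the coloring $(S\setminus T,\,T\setminus S)$. Call a node \emph{heavy} if it contains at least two points of $W$. For each heavy node $\nu$, let the block $K_\nu$ consist of the points of $W$ in its non-heavy children, and discard empty blocks. If $\nu$ has no heavy child and $K_\nu$ is monochromatic, recolor one point of $K_\nu$. Now every heavy node contains a whole block with both colors.

Let a ball $B$, a union of children of $\nu$, define a set of $\mathcal H_{S,T}$. If one of these children is heavy, then $B$ contains a block with both colors. Otherwise $B\cap W\subseteq K_\nu$. This set had both colors at the start, so $K_\nu$ was not recolored. In both cases $B$ contains two points of one block with different colors.\qed
\end{proof}

We also use the algorithmic Koml\'os theorem of Guo, Fang and Lu~\cite[Theorem~1.1]{GFL}. Given vectors of Euclidean norm at most 1, it finds signs such that every coordinate of the signed sum has absolute value at most a universal constant $c_0$. It uses polynomially many arithmetic operations. Polynomial bit complexity for rational inputs is due to Li (see~\cite[Section~1.2]{GFL}).

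\begin{theorem}\label{thm:hier}
For every fixed $k\ge2$, DP on $k$-hierarchies with arbitrary lengths can be solved optimally in polynomial time with blow-up $\min\{k-1,\ c_0\sqrt k+1\}\,l_{max}$. In particular, blow-up $l_{max}$ suffices on ultrametrics. For $k\ge12$, blow-up $\alpha\sqrt{k/2}\;l_{max}$ is NP-hard.
\end{theorem}
\begin{proof}
For a rigid pair, Lemmas~\ref{lem:exch} and~\ref{lem:blocks} allow only one block, so $|W|\le k$. If $|T\setminus S|=k$, then $S\subseteq T$ and $\mathcal H_{S,T}$ has no sets, contradicting the uniqueness of the coloring. Hence $\kappa\le k-1$, and Theorem~\ref{thm:alg} gives the first bound.

For the second bound we round bit by bit, as in~\cite{LSV}. Solve (LP) as in Section~\ref{sec:alg}, and let $2^n$ be the least power of two that is at least the size of the support of $x$. Round each $x_{oc}$ down to a multiple of $2^{-n}$, and give the lost weight of each object to the cheapest configuration in its support. The cost does not grow, and each load grows by at most $l_{max}$. Every object now has a list of $2^n$ configurations of equal weight, with repetitions.

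Suppose the lists have length $2^i$ with $i\ge1$. Pair up the entries of each list and apply Lemma~\ref{lem:blocks} to each pair. To a block of object $o$ assign the vector that is $l_o$ on its red points, $-l_o$ on its blue points and zero elsewhere. Its norm is at most $\sqrt k\,l_{max}$. Apply the Koml\'os theorem to all these vectors together, and flip the blocks that get a negative sign. By Lemma~\ref{lem:exch}, each pair $(S,T)$ becomes a pair $(S',T')$ of no greater total cost, with $\delta_{S'}+\delta_{T'}=\delta_S+\delta_T$. Summing over all pairs,
\[
\Big\|\sum l_o(\delta_{S'}-\delta_{T'})\Big\|_\infty\le c_0\sqrt k\,l_{max}.
\]
Keep either all the $S'$ or all the $T'$, whichever is cheaper in total, and double their weights. The cost does not grow, and each load changes by at most $2^{-i}c_0\sqrt k\,l_{max}$. After $n$ rounds we have a placement with the claimed blow-up.

Finally, the unit star on $k$ clients is a $k$-hierarchy with $\tau=k$. The hardness follows from Lemma~\ref{lem:lower} and Theorem~\ref{thm:hard}.\qed
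\end{proof}

\section{Concluding Remarks}
Unless P${}={}$NP, a blow-up of $O(l_{max})$ gives optimal cost in polynomial time exactly on the topologies of bounded Delaunay number. These include the networks with boundedly many locations and the ultrametrics, and they exclude lines and stars.

Two quantitative questions remain. On a topology whose largest exchange number is $\kappa\ge6$, the best blow-up lies between $\alpha\sqrt\kappa\,l_{max}$ and $\kappa\,l_{max}$. The square root is the right order for the class of $k$-hierarchies, and we do not know whether it always is. Also, the networks of Proposition~\ref{prop:example} are asymmetric, and the dependence on $\tau$ may be much smaller for symmetric distances. Our hardness proof relies on installation costs, so a different classification may hold when these are all zero.

\end{document}
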